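# Choosing the Momentum for Free: A Sharp Oracle Inequality for Parameter-Agnostic Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized error feedback converges with stepsizes that ignore the problem constants. However, the user must still pick a momentum rule that suits the problem, and the guarantees are polynomially weaker than those of tuned methods. Trying $K$ candidate methods separately multiplies the cost by $K$. We prove that the choice can be made at an additive cost.

Given any library of $K$ normalized methods, our algorithm runs for $T$ compressed communication rounds on $n$ clients and attains the descent guarantee of the best member on the given instance. The leading constant is arbitrarily close to one. The stochastic remainder is $\tilde O(\sigma\sqrt{K/(nT)})$, which we show is optimal up to logarithms. Hence even polynomially large libraries can be searched at no leading-order cost.

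As an application, one error feedback algorithm, told neither the problem constants nor the smoothness class, simultaneously attains the optimal leading terms $\Delta L\sigma^2/(n\varepsilon^4)$, $\Delta\sqrt{L_h}\sigma^2/(n\varepsilon^{7/2})$, $\Delta L_{\rm ms}\sigma/(n\varepsilon^3)$ and $\Delta\sigma_h\sigma/(n\varepsilon^3)$, and their analogues for every Hölder order. These terms contain no logarithm and no compression parameter.

## 1 Introduction

Error feedback (EF) allows distributed gradient methods to converge when clients send biased, compressed messages. Its best guarantees require stepsizes computed from smoothness constants, noise levels and the initial gap, which are rarely known.

Sadiev et al. (2025) asked whether EF can do without this knowledge and still perform almost as well as its optimally tuned version. They combined EF21 with normalization and five momentum rules. Using fixed decreasing schedules, they obtained the rates $\tilde O(T^{-1/4})$, $\tilde O(T^{-2/7})$ and $\tilde O(T^{-1/3})$, depending on the rule and the assumptions.

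Two gaps remain. First, only the exponents match those of tuned methods. For Polyak momentum, the complexity bound is at least of order $\sigma^4\alpha^{-8}\varepsilon^{-4}$, where $\alpha$ is the compression parameter, and this term does not improve with the number of clients. Second, the smoothness class is itself an unknown parameter. Each rule needs its own assumption, and a wrong guess can destroy convergence on a one-dimensional convex problem (Proposition 1).

The standard remedy runs every candidate and validates the outputs, which leaves each of $K$ candidates with $T/K$ rounds. We show that this division is unnecessary, for two reasons. Progress can be shared: a decrease achieved by one method reduces the gap left to all the others. Progress is also cheap to check: the average slope along a segment can be measured to accuracy about $T^{-1/2}$, far below the rates above.

The difficulty is to make such checks trustworthy when neither the noise nor the smoothness is known. A long move can hide a large increase of the objective between sampled gradients, and accepting one such move can ruin the run.

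## 2 Contributions

- **A sharp oracle inequality for optimizers.** Theorem 1 shows that one algorithm inherits the best descent guarantee in an arbitrary library, on every instance. The members are black boxes, and all but one may diverge. The library size enters only an additive remainder.

- **The optimal cost of selection.** Theorem 2 shows that the stochastic remainder $\sigma\sqrt{K/(nT)}$ is unavoidable up to logarithms.

- **One EF method for all the smoothness classes.** Theorem 3 covers the five settings of Sadiev et al. (2025) and a continuum of Hölder classes in a single run. It has linear speedup, and compression affects only lower-order terms.

**Table 1.** Methods that do not need the values of the problem constants. "MS" denotes mean-squared smoothness.

| Work | Compression | Covered by one run | Loss relative to tuning |
|---|---|---|---|
| Sadiev et al. (2025) | yes | one class, chosen by the user | polynomial in the constants, $n$ and $1/\alpha$ |
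| Grid search (Attia and Koren, 2024) | no | $K$ candidates | factor $K$ |
| Jiang et al. (2026) | no | smooth, MS, noiseless | polynomial in the constants |
| Jiang (2026) | no | smooth, MS, heavy tails | factor $\tilde O(1+\lvert\log\Delta\rvert)$ |
| **This work** | yes | any library | factor $1+o(1)$, plus an additive term |

## 3 Related Work

**Error feedback.** EF originates with Seide et al. (2014), and EF21 with Richtárik et al. (2021). Fatkhullin et al. (2023) proved linear speedup for tuned EF21 with momentum. We transmit accurate vectors by repeatedly compressing the residual, as do Huang et al. (2022).

**Stochastic momentum algorithms.** Our library contains normalized Polyak and implicit gradient transport (IGT) momentum (Cutkosky and Mehta, 2020), STORM or MVR (Cutkosky and Orabona, 2019), and two Hessian corrections (Tran and Cutkosky, 2022; Salehkaleybar et al., 2022). Extrapolation at several points, and its exponents under higher-order smoothness, are due to He (2024). The relevant lower bounds come from Carmon et al. (2020) and Arjevani et al. (2020, 2023); see also Fradin et al. (2026).

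**Parameter-agnostic algorithms.** Attia and Koren (2024) and Khaled and Jin (2024) match tuned nonconvex SGD up to logarithmic factors. Jiang et al. (2026) adapt to three regimes by validating three specialists, and leave the dependence on problem parameters open.

The closest work is Jiang (2026), which attains optimal complexity for smooth and MS problems when $\Delta$ is known. It also handles heavy tails, which we do not. With $K$ candidate values of $\Delta$ it pays a factor $K$, and shows that linear dependence on $K$ is necessary on instances whose tuned complexity is constant. Such instances do not separate additive from multiplicative costs. We borrow two devices from that paper: medians of gradient norms, and using the best gradient norm found so far to set a scale.

**Algorithm selection.** Our statement follows the form of oracle inequalities in statistical aggregation (Tsybakov, 2003). Hutter (2002) obtained additive selection overhead for programs with provable running times. Population-based training (Jaderberg et al., 2017) shares progress between configurations. Our counting argument resembles that for greedy play in decaying bandits (Heidari et al., 2016).

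Estimating a decrease from gradients at random points of a segment appears in Zhang et al. (2020) and Cutkosky et al. (2023). Acceptance tests and growing radii are standard in stochastic trust-region methods (Chen et al., 2018).

## 4 Preliminaries

### 4.1 Notations

Norms are Euclidean for vectors and operator norms for tensors, and $a_+=\max\{a,0\}$. If $g=0$, then $g/\|g\|$ denotes an arbitrary unit vector. The symbol $\tilde O$ hides logarithmic factors.

### 4.2 Problem Formulation

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting from $x^0$. In one *round*, the server broadcasts without compression. Each client draws at most one fresh sample, makes at most two evaluations with it, and sends at most one compressed vector. An evaluation is a stochastic gradient or, when available, a Hessian-vector product. Function values are never observed. Samples are independent across clients and rounds.

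### 4.3 Assumptions

**Assumption 1.** Conditionally on the past, each use of the compressor satisfies $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2$, with $\alpha\in(0,1]$. We write $\kappa=\sqrt{1-\alpha}/(1-\sqrt{1-\alpha})\le2/\alpha$.

**Assumption 2.** We have $f(x^0)-\inf f\le\Delta$ with $\Delta>0$. The gradients of $f$ and $f_i$ are Lipschitz with constants $L$ and $L_i$. We write $\tilde L^2=\frac1n\sum_iL_i^2$.

**Assumption 3.** Each $\nabla f_i(x;\xi)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

The following conditions are optional. The algorithm is not told which of them hold.

- **(H$_r$)** For a real $r\ge1$ and $p=\lceil r\rceil$, $\|\nabla^pf(x)-\nabla^pf(y)\|\le\mathcal L_r\|x-y\|^{r-p+1}$. Thus (H$_1$) holds with $\mathcal L_1=L$, and (H$_2$) is a Lipschitz Hessian with $\mathcal L_2=L_h$.
- **(MS)** $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)\|^2\le L_{\rm ms}^2\|x-y\|^2$ for every $i$.
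- **(SH)** Each $f_i$ is $C^2$, and $\nabla^2f_i(x;\xi)$ is unbiased with $\mathbb E\|\nabla^2f_i(x;\xi)-\nabla^2f_i(x)\|^2\le\sigma_h^2$.

## 5 EF21 with Momentum Selection

### 5.1 Routines

Fix a call length $m$. A *routine* $A$ with *speed* $s>0$ receives a point $x$ and an *allowance* $\ell\in(0,sm]$. It uses at most $m$ rounds with fresh randomness. It returns an end point $x^+$ with $\|x^+-x\|\le\ell$, and a finite nonempty list $P$ of points, called its *trace*. Its internal operation is arbitrary.

The *defect* of a call measures how far its decrease falls short of exact normalized descent:

$$
Z=\Big(\frac1{|P|}\sum_{y\in P}\|\nabla f(y)\|-\frac{f(x)-f(x^+)}{\ell}\Big)_+ .\tag{1}
$$

Consider a library $A_1,\dots,A_K$ with speeds $s_j\le s_{\max}$. Fix a bounded convex set $\mathcal X$ containing all start, end and trace points that Algorithm 1 below can generate. Define

$$
e_j=\sup_{x\in\mathcal X,\ 0<\ell\le s_jm}(\mathbb EZ^2)^{1/2},\qquad B_j=\frac{\Delta}{s_jT}+e_j .
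$$

The number $e_j$ depends on the instance and is unknown to the algorithm.

The benchmark $B_j$ is the usual guarantee for a normalized method. If $A_j$ is called repeatedly at full allowance for $T$ rounds, telescoping (1) bounds the expected gradient norm at a random trace point by $B_j$. For a predetermined schedule that switches between routines, telescoping gives a weighted average of the $B_j$. So $\min_jB_j$ also dominates the guarantees of such schedules.

### 5.2 EF21 routines

A *probe* of the segment $[x,y]$, with size $w$, takes $2w$ rounds. The server draws independent $U_l$ uniformly from $[(l-1)/w,l/w]$, and client $i$ forms

$$
v_i=\frac1w\sum_{l=1}^w\nabla f_i\big(x+U_l(y-x);\xi_{il}\big).
$$

Starting from $g_i=0$, the client then performs $g_i\leftarrow g_i+\mathcal C(v_i-g_i)$ a total of $w$ times, sending each increment. The server obtains $g=\frac1n\sum_ig_i$.

An EF21 routine initializes $v_i^0,g_i^0$ by probing $[x,x]$, and sets $y^0=x$. Let $M$ be the number of steps that fit in the remaining $m-2w$ rounds, and let $\gamma=\ell/M$. With $g^t=\frac1n\sum_ig_i^t$, it iterates

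$$
\begin{aligned}
y^{t+1}&=y^t+\delta^t,\qquad \delta^t=-\gamma g^t/\|g^t\|,\\
v_i^{t+1}&=(1-\eta)v_i^t+u_i^t,\\
g_i^{t+1}&=g_i^t+\mathcal C(v_i^{t+1}-g_i^t).
\end{aligned}
$$

It returns $x^+=y^M$ and $P=(y^0,\dots,y^{M-1})$. The momentum rule specifies $u_i^t$:

| Rule | $u_i^t$ |
|---|---|
| SGDM | $\eta\nabla f_i(y^{t+1};\xi)$ |
| IGT | $\eta\nabla f_i(y^t+\delta^t/\eta;\xi)$ |
| MVR | $\nabla f_i(y^{t+1};\xi)-(1-\eta)\nabla f_i(y^t;\xi)$ |
| HM | $\eta\nabla f_i(y^{t+1};\xi)+(1-\eta)\nabla^2f_i(y^{t+1};\xi)\delta^t$ |
| RHM | $\eta\nabla f_i(y^{t+1};\xi)+(1-\eta)\nabla^2f_i(y^t+U_i^t\delta^t;\xi)\delta^t$ |
| IGT$_p$, $p\ge3$ | $\eta\sum_{l=1}^pa_l\nabla f_i\big(y^t+\frac{l}{p\eta}\delta^t;\xi_l\big)$ |

The first five are the rules of Sadiev et al. (2025), except that each RHM client draws its own uniform $U_i^t\in[0,1]$. A step of IGT$_p$ takes $p$ rounds. Its weights are $a_l=\Phi(Q_l)$, where $Q_l$ are the Lagrange polynomials for the nodes $1/p,2/p,\dots,1$, and

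$$
\Phi(\phi)=\phi(0)+\frac{\phi(\eta)-\phi(0)}{\eta}.
$$

For $p=2$ this formula gives IGT. For EF21 routines we take $\mathcal X$ to be the ball of radius $s_{\max}T$ around $x^0$.

### 5.3 The selection algorithm

Choose $\theta\le1/20$ with $1/\theta$ an integer, an initial allowance $\ell_0>0$, and an integer $\Lambda\ge1$ with $2^\Lambda\ell_0\ge s_{\max}T$. Set

$$
b=2\lceil\log_2T\rceil+1,\quad q=\frac b\theta,\quad k=\frac{16\Lambda}{\theta^2},\quad S=\frac{Kk}\theta,
$$

$$
m=\Big\lfloor\frac{(1-\theta)T}S\Big\rfloor,\qquad w=\Big\lfloor\frac{\theta T}{4bqS}\Big\rfloor=\Big\lfloor\frac{\theta^5T}{64K\Lambda b^2}\Big\rfloor .
$$

We use two *measurements*, each based on $b$ fresh probes:

- $\widehat N(y)$ is the median of $\|g\|$ over probes of $[y,y]$. It estimates $\|\nabla f(y)\|$.
- $\widehat D(x,y)$ is the median of $\langle g,x-y\rangle$ over probes of $[x,y]$. It estimates $f(x)-f(y)$.

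**Algorithm 1 (momentum selection).** Initialize $x=z=x^0$, $H=\widehat N(x^0)$ and $\ell=\ell_0$. Perform $S$ *plays*, each consisting of these steps.

1. During the first $Kk$ plays, choose $j$ cyclically. Afterwards, choose a routine whose mean past reward is largest.
2. Call $A_j$ from $x$ with allowance $\min\{\ell,s_jm\}$, obtaining $(x^+,P)$.
3. Draw $q$ points independently and uniformly from $P$. Measure each drawn point $y$, and set $(z,H)\leftarrow(y,\widehat N(y))$ if $\widehat N(y)<H$.
4. Give $A_j$ the reward $Y=\big(\widehat D(x,x^+)-\theta H\|x^+-x\|\big)_+$. If $Y>0$, set $x\leftarrow x^+$.
5. If $Y>\theta H\ell$, double $\ell$.

Output $z$.

There are at most $2qS$ measurements, costing at most $\theta T$ rounds. The total is therefore at most $T$ rounds.

The penalty in step 4 replaces knowledge of the noise: either it exceeds the measurement error, or $H$ is already small. Step 5 replaces knowledge of the smoothness: a longer move is permitted only after a verified decrease of comparable size.

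## 6 Convergence Theorems

**A wrong momentum rule can fail.** We first show that the choice matters.

**Proposition 1.** *Let $n=1$, let $\mathcal C$ be the identity, and let $f(x;\xi)=|x-\xi|$ with $\xi$ uniform on $[-1,1]$. Assumptions 1–3 hold with $L=\sigma=1$. Run normalized MVR with the schedule $\eta_t=(2/(t+2))^{2/3}$, $\gamma_t=\gamma_0\eta_t$ of Sadiev et al. (2025), and draw $\tilde x^T$ from the first $T$ iterates with probabilities proportional to $\gamma_t$. Then $\liminf_T\mathbb E|f'(\tilde x^T)|>0$ for every $\gamma_0>0$.*

This does not contradict their theorem, because the kink in the sample loss violates (MS).

**The oracle inequality.** Put $G^2=\sigma^2+\sup_{x\in\mathcal X}\frac1n\sum_i\|\nabla f_i(x)\|^2$.

**Theorem 1.** *Let Assumptions 1–3 hold and suppose $w\ge1$. For every library, Algorithm 1 satisfies*

$$
\mathbb E\|\nabla f(z)\|\le\frac1{1-9\theta}\min_{j\le K}\Big(\frac\Delta{s_jT}+e_j\Big)+\frac{12}\theta R,
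$$

*where*

$$
R=\frac\sigma{\sqrt{nw}}+\frac{\sqrt{L\Delta}}{w^{3/4}}+\frac{L\ell_0}{w^{3/2}}+(1-\alpha)^{w/2}G .
$$

Take $1/\theta$ of order $\log T$, and suppose that $\Lambda$ and $\log G$ are polylogarithmic in $T$. For a fixed problem and bounded $\ell_0$, Theorem 1 gives

$$
\mathbb E\|\nabla f(z)\|\le(1+o(1))\min_jB_j+\tilde O\big(\sqrt{K/T}\big).
$$

For $K\le T^{1/3-c}$ with $c>0$, the remainder is $o(T^{-1/3})$, and so is negligible for every momentum rate discussed above. In comparison, dividing the budget among $K=T^{0.3}$ candidates degrades $T^{-1/3}$ to $T^{-7/30}$.

**The remainder is necessary.**

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $C\le K\le nT$ and $\sigma>0$, and put $\mu=c\sigma\sqrt{K/(nT)}$. In sufficiently high dimension there is a library of $K$ routines, with arbitrarily prescribed speeds, such that for every randomized algorithm using $T$ rounds of stochastic gradients, even without compression, some problem satisfying Assumptions 2–3 has*

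$$
\min_je_j=0,\qquad L\Delta\le CK\mu^2,\qquad \mathbb E\|\nabla f(z)\|\ge\mu/8 .
$$

Large speeds make $\min_jB_j$ negligible in this example. For fixed $K$ and large $T$, the last three terms of $R$ are negligible too. Hence the first term is optimal up to logarithms for fixed $\theta$.

**One method for all classes.** Fix any $\gamma_0>0$, for example $\gamma_0=1$. The *standard library* contains the EF21 routines for all combinations of:

- the five rules and IGT$_p$ for $3\le p\le b$, omitting HM and RHM if Hessian-vector products are unavailable;
- $\eta\in\{2^{-l}:0\le l\le b\}$;
- speeds $s\in\{2^l\gamma_0:|l|\le b^2\}$.

Use $\theta=1/20$, $\ell_0=2^{-b^2}\gamma_0$ and $\Lambda=3b^2$. For a target $\varepsilon>0$, which is not an input, define

$$
W=1+\frac{\sigma^2}{n\varepsilon^2}+\frac{\kappa\sigma}\varepsilon,\qquad W'=\sqrt{W/n}+\kappa .
$$

**Table 2.** The last column is the leading term of $\Delta\Psi/\varepsilon$ as $\varepsilon\to0$, with positive noise constants.

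| Condition | $\Psi$ | Leading term |
|---|---|---|
| (H$_r$), any $r\ge1$ | $W(\mathcal L_r/\varepsilon)^{1/r}$ | $\Delta\mathcal L_r^{1/r}\sigma^2/(n\varepsilon^{3+1/r})$ |
| (MS) | $L_{\rm ms}W'/\varepsilon$ | $\Delta L_{\rm ms}\sigma/(n\varepsilon^3)$ |
| (SH) and (H$_2$) | $\sigma_hW'/\varepsilon+\sqrt{L_hW/\varepsilon}$ | $\Delta\sigma_h\sigma/(n\varepsilon^3)$ |
| (SH) | $(\sigma_h+\tilde L)W'/\varepsilon$ | $\Delta(\sigma_h+\tilde L)\sigma/(n\varepsilon^3)$ |

**Theorem 3.** *Let Assumptions 1–3 hold, and take $\Psi$ from any row of Table 2 whose condition holds. Algorithm 1 with the standard library satisfies $\mathbb E\|\nabla f(z)\|\le\varepsilon$ whenever*

$$
T\ge C\,\frac\Delta\varepsilon\Big(\Psi+\frac{L+\kappa\tilde L}\varepsilon\Big)\tag{2}
$$

*and*

$$
\frac T{b^8}\ge C\Big(W+\frac1\alpha\log\big(2+\tfrac G\varepsilon\big)\Big),\qquad b^2\ge C\Big(1+\Big|\log\frac\Delta{\gamma_0\varepsilon}\Big|\Big).\tag{3}
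$$

*The constant $C$ depends only on $r$ in the first row and is absolute in the others.*

For a fixed problem, $\log G=O(\log^2T)$. Thus (3) costs only $\tilde O(\varepsilon^{-2})$ rounds, less than every leading term in Table 2. The budget that (3) requires grows more slowly than any power of the factor by which $\gamma_0$ is misjudged.

The first three leading terms are optimal, since $T$ rounds use at most $nT$ samples. For (H$_r$), this follows by rescaling the standard hard instance (Appendix C). For (MS), it is the lower bound of Arjevani et al. (2023). For (SH) with (H$_2$), it is the bound of Arjevani et al. (2020) for zero-respecting algorithms.

Restarting with doubled budgets removes the need to know $T$, at the cost of a larger $C$.

## 7 Conclusion

The momentum rule, its parameters and the stepsize of normalized error feedback can all be selected during one run at an additive cost. This closes the leading-order gap between parameter-agnostic and tuned EF, and removes the need to know the smoothness class. Any new normalized method can be added to the library without changing Theorem 1.

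**Future work.** Our constants and logarithmic powers are not optimized, and we make no empirical claim. The benchmark is a routine's descent guarantee, which can exceed its realized error. It remains open to keep the leading constant near one without knowing the horizon, and to treat heavy tails and compressed broadcasts.

---

# Supplementary Materials

## A Key Inequalities

Write $\nu=\sigma/\sqrt{nw}+(1-\alpha)^{w/2}G$.

**Lemma 1 (measurements).** *There is a random variable $X\ge0$ with $\mathbb EX\le6$ such that all measurements in Algorithm 1 satisfy*

$$
\big|\widehat N(y)-\|\nabla f(y)\|\big|\le X\nu,
$$

$$
\big|\widehat D(x,y)-f(x)+f(y)\big|\le X\|x-y\|\Big(\nu+\frac{L\|x-y\|}{w^{3/2}}\Big).
$$

*Proof.* Condition on the history before a probe, and let $h=\int_0^1\nabla f(x+u(y-x))\,du$. Then $\langle h,x-y\rangle=f(x)-f(y)$. The error $g-h$ has three parts.

1. The quadrature error averages $w$ independent centered vectors, each of norm at most $L\|x-y\|/w$. Its root mean square is at most $L\|x-y\|w^{-3/2}$.
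2. The sampling error has root mean square at most $\sigma/\sqrt{nw}$.
3. Assumption 1 gives $\mathbb E\|g_i-v_i\|^2\le(1-\alpha)^w\mathbb E\|v_i\|^2$. By Jensen's inequality, the averaged compression error has root mean square at most $(1-\alpha)^{w/2}G$.

Hence $(\mathbb E\|g-h\|^2)^{1/2}\le\nu+L\|x-y\|w^{-3/2}$. For $u\ge1$, a probe exceeds $u$ times this bound with conditional probability at most $u^{-2}$. A median can exceed the corresponding bound only if more than half of its probes do, which has probability at most $2^bu^{-b}$.

Let $X$ be the smallest nonnegative number for which all the stated inequalities hold. There are at most $T\le2^b$ measurements, so $\mathbb P(X>u)\le(4/u)^b$. Integrating gives $\mathbb EX\le4+4/(b-1)\le6$. ∎

**Lemma 2 (running means).** *If $(Z_u)$ is adapted and $\mathbb E[Z_u^2\mid\mathcal F_{u-1}]\le e^2$, then*

$$
\mathbb E\sup_{u\ge k}\frac1u\sum_{l\le u}Z_l\le e\Big(1+\frac4{\sqrt k}\Big).
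$$

*Proof.* The conditional means are at most $e$. Let $\mathcal M_u$ be the centered partial sum. Doob's inequality on dyadic blocks gives

$$
\mathbb E\sup_{u\ge k}\frac{\mathcal M_u^2}{u^2}\le\sum_{i\ge0}\frac{4\cdot2^{i+1}ke^2}{(2^ik)^2}=\frac{16e^2}k .
$$

Jensen's inequality completes the proof. ∎

**Lemma 3 (normalized descent; Cutkosky and Mehta, 2020).** *If $y^+=y-\gamma g/\|g\|$, then*

$$
f(y^+)\le f(y)-\gamma\|\nabla f(y)\|+2\gamma\|g-\nabla f(y)\|+L\gamma^2/2 .
$$

*Proof.* Combine smoothness with

$$
\langle\nabla f(y),g/\|g\|\rangle\ge\|g\|-\|g-\nabla f(y)\|\ge\|\nabla f(y)\|-2\|g-\nabla f(y)\|.\qquad∎
$$

## B Proof of Theorem 1

Fix $j$. Let $H_*$ be the final value of $H$, so that $H\ge H_*$ throughout the run. Define

$$
\rho=X\Big(\nu+\frac{L\ell_0}{w^{3/2}}\Big)+\Big(\frac{2XL\Delta}{w^{3/2}}\Big)^{1/2}.
$$

Lemma 1 gives $\|\nabla f(z)\|\le H_*+\rho$.

Write $\bar N$ for the mean of $\|\nabla f\|$ over the trace of a play. Let $\mathcal A$ be the event that, in every play, some point drawn in step 3 has gradient norm at most $\bar N/(1-\theta)$. By Markov's inequality,

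$$
\mathbb P(\mathcal A^c)\le S(1-\theta)^q\le S\exp(-b)\le1/T .
$$

Sections B.1–B.3 argue pathwise, on an outcome in $\mathcal A$ with

$$
\theta H_*>\rho.\tag{4}
$$

### B.1 Deriving the descent inequality

We show by induction that, before every play,

$$
f(x)\le f(x^0),\qquad \ell\le\max\{\ell_0,\ 2\Delta/(\theta H_*)\}.\tag{5}
$$

This holds initially. Given (5), Lemma 1 bounds the error of $\widehat D(x,x^+)$ per unit length by

$$
X\Big(\nu+\frac{L\ell_0}{w^{3/2}}\Big)+\frac{2XL\Delta}{w^{3/2}\,\theta H_*}.
$$

By (4), $\theta H_*$ exceeds the square root in the definition of $\rho$, so this expression is at most $\rho$. Therefore

$$
\big|\widehat D(x,x^+)-f(x)+f(x^+)\big|\le\theta H_*\|x^+-x\|.\tag{6}
$$

If $Y>0$, then (6) implies $f(x)-f(x^+)\ge Y$. Thus the objective does not increase, and $Y\le\Delta$. If the allowance doubles, then $\theta H_*\ell<Y\le\Delta$, so its new value also satisfies (5). This completes the induction.

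Summing the accepted decreases gives

$$
\sum_{\text{all plays}}Y\le\Delta.\tag{7}
$$

### B.2 Bounding the rewards of one routine

Consider a play of $A_j$, with allowance $\ell'=\min\{\ell,s_jm\}$ and defect $Z$. After step 3,

$$
H\le\frac{\bar N}{1-\theta}+X\nu\le\frac{\bar N}{1-\theta}+\theta H,
$$

so $\bar N\ge(1-2\theta)H$. By (6) and (1),

$$
Y\ge f(x)-f(x^+)-2\theta H\ell'\ge\ell'\big((1-4\theta)H-Z\big).
$$

There are three cases.

1. If $\ell\ge s_jm$, then $(1-4\theta)H\le Z+Y/(s_jm)$.
2. If $\ell<s_jm$ and the allowance does not double, then $Y\le\theta H\ell'$, so $(1-5\theta)H\le Z$.
3. Otherwise $\ell<s_jm$ and the allowance doubles. This happens at most $\Lambda$ times, because $2^\Lambda\ell_0\ge s_jm$.

Hence all but at most $\Lambda$ plays of $A_j$ satisfy

$$
(1-5\theta)H_*\le Z+Y/(s_jm).
$$

Let $Z_l$ be the defect of the $l$th play of $A_j$, set to zero if that play never occurs. Put $Z^*=\sup_{u\ge k}\frac1u\sum_{l\le u}Z_l$. Rewards and defects are nonnegative, and $\Lambda/k\le\theta$. So at every time after the cyclic phase, the mean reward of $A_j$ is at least

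$$
\lambda:=s_jm\big((1-6\theta)H_*-Z^*\big).
$$

### B.3 Counting the progress of all routines

Suppose $\lambda>0$, and let $N_i$ be the total number of plays of $A_i$. If $N_i>k$, its last play was chosen greedily. Its mean reward before that play was therefore at least $\lambda$, and its total reward is at least $(N_i-1)\lambda$. Thus every routine has total reward at least $(N_i-k)\lambda$.

By (7), $(S-Kk)\lambda\le\Delta$. This also holds if $\lambda\le0$.

Since $w\ge1$, we have $S\le\theta T$. Hence $mS\ge(1-2\theta)T$ and $m(S-Kk)\ge(1-3\theta)T$. It follows that

$$
H_*\le Q:=\frac1{1-6\theta}\Big(Z^*+\frac\Delta{(1-3\theta)s_jT}\Big).\tag{8}
$$

### B.4 Deriving the convergence rate

If (4) fails, then $H_*\le\rho/\theta$. On $\mathcal A^c$ we use $H_*\le\widehat N(x^0)\le\|\nabla f(x^0)\|+\rho$. Together with (8), every outcome satisfies

$$
\|\nabla f(z)\|\le Q+\frac{2\rho}\theta+\mathbf 1_{\mathcal A^c}\|\nabla f(x^0)\| .
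$$

Each play of $A_j$ begins at a stopping time and uses fresh randomness. Its defect therefore has conditional second moment at most $e_j^2$. Lemma 2 and $k\ge16/\theta^2$ give $\mathbb EZ^*\le(1+\theta)e_j$, so $\mathbb EQ\le B_j/(1-9\theta)$.

Lemma 1 gives

$$
\mathbb E\rho\le6\big(\nu+L\ell_0w^{-3/2}\big)+\sqrt{12L\Delta}\,w^{-3/4}.
$$

Finally, $\|\nabla f(x^0)\|\le\sqrt{2L\Delta}$ and $\mathbb P(\mathcal A^c)\le1/T\le w^{-3/4}$. The terms other than $Q$ thus have total expectation at most $12R/\theta$. Minimizing over $j$ proves the theorem. ∎

## C Lower Bounds

We use the randomly rotated function of Carmon et al. (2020), with the oracle of Arjevani et al. (2023, Section 4).

**Lemma 4 (cited).** *There are absolute constants $c_0,C_0>0$ such that, for every integer $N\ge C_0$, every $\pi\in(0,1]$ and sufficiently large $d$, there is a random function $F$ on $\mathbb R^d$ with an unbiased gradient oracle $g_F$ satisfying:*

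1. *$F(0)-\inf F\le C_0N$ and $\|\nabla F(0)\|\le C_0$. Each derivative of order at least two is bounded by a constant depending only on its order.*
2. *The variance of $g_F$ is at most $C_0/\pi$.*
3. *Any randomized algorithm that draws at most $c_0N/\pi$ samples, and evaluates each at two points, outputs a point with $\|\nabla F\|\ge1/2$ with probability at least $1/2$.*

**Proof of Theorem 2.** Apply Lemma 4 with $N=K$ and $\pi=c_1K/(nT)$, where $c_1=\min\{c_0,1/16\}$. Work in $\mathbb R^d\times\mathbb R$, start at the origin, and let $z_j=(0,j)$. Routine $A_j$ does not move and returns the trace $(z_j)$.

Let $\chi$ be a fixed smooth radial cutoff, equal to one near the origin and supported in the ball of radius $1/3$. Draw $J$ uniformly from $\{1,\dots,K\}$, and give every client the function

$$
f(x,y)=\mu\big(F(x)-\varphi_J(x,y)\big),\qquad \varphi_j(x,y)=\chi\big((x,y)-z_j\big)\langle\nabla F(0),x\rangle .
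$$

Then $\nabla f(z_J)=0$, so $e_J=0$. The function $\varphi_J$ and its first two derivatives are bounded by absolute constants, so $L\Delta\le CK\mu^2$.

The oracle returns $\mu\big((g_F,0)-\zeta\pi^{-1}\nabla\varphi_J\big)$, where each sample includes an independent $\zeta\sim\mathrm{Bernoulli}(\pi)$. It is unbiased. Its variance is $O(\mu^2/\pi)$, which is at most $\sigma^2$ when $c$ is small enough.

Couple the algorithm with a reference run that receives $\mu(g_F,0)$. The reference run is independent of $J$ and of all the variables $\zeta$. Since the supports of the $\varphi_j$ are disjoint:

- the two runs differ with probability at most $2nT\pi/K\le1/8$;
- the reference output lies in the support of $\varphi_J$ with probability at most $1/K\le1/8$.

By Lemma 4, $\|\nabla f(z)\|\ge\mu/2$ with probability at least $1/4$. Averaging over the instance gives a fixed problem with $\mathbb E\|\nabla f(z)\|\ge\mu/8$. ∎

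**Optimality under (H$_r$).** For small $\varepsilon$, take $f(x)=5\varepsilon\lambda F(x/\lambda)$ with

$$
\lambda\asymp(\varepsilon/\mathcal L_r)^{1/r},\qquad N\asymp\Delta/(\varepsilon\lambda),\qquad\pi\asymp\varepsilon^2/\sigma^2 .
$$

The derivative bounds of Lemma 4 give (H$_r$), by interpolation for noninteger $r$. For $r>1$, the Lipschitz constant of the gradient is $O(\varepsilon/\lambda)$, which tends to zero. Thus any stochastic gradient method needs

$$
nT\gtrsim N/\pi\asymp\Delta\mathcal L_r^{1/r}\sigma^2\varepsilon^{-3-1/r},
$$

with constants depending only on $r$.

## D Proof of Theorem 3

### D.1 Error bound I: one momentum update

Put $d_i^t=\nabla f_i(y^{t+1})-(1-\eta)\nabla f_i(y^t)$. Write $u_i^t-d_i^t=\beta_i^t+\zeta_i^t$, where $\beta_i^t$ is the conditional mean. Given the past, the $\zeta_i^t$ are centered and independent across clients. We claim that

$$
\Big\|\frac1n\sum_i\beta_i^t\Big\|\le\beta,\qquad \|\beta_i^t\|\le c_pL_i\gamma,\qquad \frac1n\sum_i\mathbb E_t\|\zeta_i^t\|^2\le V^2,\tag{9}
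$$

with the values below. The constant $c_p\ge2$ depends only on $p$ for IGT$_p$ and is absolute otherwise.

| Rule | Condition | $\beta$ | $V$ |
|---|---|---|---|
| SGDM | (H$_1$) | $L\gamma$ | $\eta\sigma$ |
| IGT or IGT$_p$, $p=\lceil r\rceil\ge2$ | (H$_r$) | $c_p\eta\mathcal L_r(\gamma/\eta)^r$ | $c_p\eta\sigma$ |
| MVR | (MS) | $0$ | $\eta\sigma+L_{\rm ms}\gamma$ |
| HM | (SH), (H$_2$) | $L_h\gamma^2/2$ | $\eta\sigma+\sigma_h\gamma$ |
| RHM | (SH) | $0$ | $\eta\sigma+(\sigma_h+\tilde L)\gamma$ |

The variance bounds follow from Minkowski's inequality. MVR is unbiased by its definition, and RHM is unbiased by the fundamental theorem of calculus.

For SGDM, $\beta_i^t=(1-\eta)(\nabla f_i(y^t)-\nabla f_i(y^{t+1}))$. For HM,

$$
\beta_i^t=(1-\eta)\big(\nabla^2f_i(y^{t+1})\delta^t-\nabla f_i(y^{t+1})+\nabla f_i(y^t)\big).
$$

This has norm at most $2L_i\gamma$, and Taylor's theorem for $f$ bounds its average.

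For IGT and IGT$_p$, let $\phi(u)=\nabla f(y^t+u\delta^t/\eta)$. The average bias is

$$
\eta\Big(\sum_la_l\phi(l/p)-\Phi(\phi)\Big),
$$

which vanishes on polynomials of degree less than $p$. Also $|a_l|\le|Q_l(0)|+\max_{[0,1]}|Q_l'|$, uniformly in $\eta$.

Subtract from $\phi$ its Taylor polynomial of degree $p-1$ at zero. The remainder $\psi$ obeys $\|\psi(u)\|\le\mathcal L_r(u\gamma/\eta)^r$, so

$$
\|\Phi(\psi)\|=\|\psi(\eta)\|/\eta\le\mathcal L_r(\gamma/\eta)^r .
$$

This gives the stated $\beta$. The same argument for $f_i$, subtracting only the constant term, gives $\|\beta_i^t\|\le c_pL_i\gamma$.

### D.2 Error bound II: gradient tracking

For a random tuple $a=(a_i)$, write $|a|^2=\frac1n\sum_i\mathbb E\|a_i\|^2$. The errors $E_i^t=v_i^t-\nabla f_i(y^t)$ satisfy

$$
E_i^{t+1}=(1-\eta)E_i^t+\beta_i^t+\zeta_i^t .
$$

Unroll this recursion. Using (9), orthogonality of martingale differences, and $\sum_l(1-\eta)^{2l}\le1/\eta$, we obtain

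$$
\Big(\mathbb E\Big\|\frac1n\sum_iE_i^t\Big\|^2\Big)^{1/2}\le\frac\sigma{\sqrt{nw}}+\frac\beta\eta+\frac V{\sqrt{n\eta}},\qquad |E^t|\le\sigma+\frac{c_p\tilde L\gamma}\eta+\frac V{\sqrt\eta}.\tag{10}
$$

### D.3 Error bound III: compression

By (10) and $V\ge\eta\sigma$,

$$
|v^{t+1}-v^t|\le\tilde L\gamma+\eta|E^t|+c_p\tilde L\gamma+V\le3(c_p\tilde L\gamma+V).
$$

Let $\mathcal V_t=|(g_i^t-v_i^t)_i|$. Assumption 1 gives

$$
\mathcal V_{t+1}\le\sqrt{1-\alpha}\,\big(\mathcal V_t+|v^{t+1}-v^t|\big).
$$

The initial probe gives $\mathcal V_0\le(1-\alpha)^{w/2}G$. Therefore

$$
\mathcal V_t\le(1-\alpha)^{w/2}G+3\kappa(c_p\tilde L\gamma+V).\tag{11}
$$

### D.4 Deriving the convergence rate

Sum Lemma 3 over a call and divide by $\ell=M\gamma$. This gives

$$
Z\le\frac{L\gamma}2+\frac2M\sum_{t<M}\|g^t-\nabla f(y^t)\| .
$$

By (10) and (11),

$$
(\mathbb EZ^2)^{1/2}\le\frac{L\gamma}2+2\Big(\nu+\frac\beta\eta+\frac V{\sqrt{n\eta}}+3\kappa(c_p\tilde L\gamma+V)\Big).\tag{12}
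$$

The right side is nondecreasing in $\gamma$. When $w\ge1$, the definitions give $2w\le\theta m$ and $b\le\theta m$. Hence $M\ge(1-2\theta)m/p$, where we read $p=1$ for the five original rules. Thus $e_j$ is bounded by (12) evaluated at $\gamma=2ps_j$.

The standard library has $K=O(b^4)$, so (3) gives $w\asymp T/b^8$. Taking $C$ large also ensures $w^{3/2}\ge T$ and $p\le b$.

Choose the rule associated with the given row of Table 2, together with grid values

$$
s\in\Big[\frac{4\Delta}{\varepsilon T},\frac{8\Delta}{\varepsilon T}\Big),\qquad\eta\in\Big(\frac c{2W},\frac cW\Big],
$$

where $c$ is a small constant. Condition (3) ensures that both values belong to the grids.

The choice of $\eta$ gives $\sigma\sqrt{\eta/n}\le\sqrt c\,\varepsilon$ and $\kappa\eta\sigma\le c\varepsilon$. Condition (2) gives

$$
\gamma\Big(\Psi+\frac{L+\kappa\tilde L}\varepsilon\Big)\le\frac{16p}C .\tag{13}
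$$

Up to constants depending on $c$ and $r$, the remaining terms of (12) are $\nu$, $(L+\kappa\tilde L)\gamma$, and the following:

- $\mathcal L_r(\gamma W)^r$ in the first row;
- $L_{\rm ms}\gamma W'$ in the second;
- $\sigma_h\gamma W'+L_h\gamma^2W$ in the third;
- $(\sigma_h+\tilde L)\gamma W'$ in the fourth.

By (3) and (13), each is an arbitrarily small multiple of $\varepsilon$ once $C$ is large. Choosing first $c$ and then $C$ gives $e_j\le\varepsilon/8$, and hence $B_j\le3\varepsilon/8$.

Since $\ell_0\le s$ and $w^{3/2}\ge T$, we also have $R\le\nu+\sqrt{L\Delta/T}+Ls$. By (2) and (3), $12R/\theta\le\varepsilon/4$ for large $C$. Theorem 1, with $1/(1-9\theta)<2$, completes the proof. ∎

## E Proof of Proposition 1

Here $f'(x)=\max\{-1,\min\{x,1\}\}$. Let $c=\min\{1,\gamma_0\}/20$. Once $\gamma_t\le c/4$, divide time into windows of three consecutive parts, each part having $\sum\gamma_t\in[c,5c/4]$. In a window, $\sum\gamma_t\le4c\le1/5$ and $\sum\eta_t\le1/5$.

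We show that $\sum\gamma_t|f'(x^t)|$ over each window has conditional expectation at least $c^3/64$. This gives a lower limit of at least $c^2/256$.

If $|x|\ge1/2$ at the start of the window, then $|f'|\ge3/10$ throughout, and the claim holds. Otherwise the iterates stay in $(-1,1)$.

Call step $t$ a *crossing* if its sample lies between $x^t$ and $x^{t+1}$. This has conditional probability exactly $\gamma_t/2$. With probability at least $(c/2)(1-2c)\ge c/4$, the window has exactly one crossing, at a time $\tau$ in its middle part. At every other step, $v^{t+1}=(1-\eta_t)v^t\pm\eta_t$.

By symmetry, suppose step $\tau$ goes left.

- If $v^\tau\ge1$, then $v^t>0$ throughout the first part, since otherwise $v^\tau\le\sum\eta_t\le1/5$.
- If $v^\tau<1$, then $v^{\tau+1}=(1-\eta_\tau)(v^\tau-2)-\eta_\tau\le-1$. Hence $v^t\le-3/5$ throughout the last part.

In either case the iterates move monotonically through a whole part. Within that part, steps starting at $|x^t|<c/4$ have total length at most $3c/4$. The other steps contribute at least $(c/4)^2$ to the sum. Multiplying by the probability $c/4$ proves the claim. ∎
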